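\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\cN{{\mathcal N}}

\title{A short proof of the Shneer--Stolyar stability condition for a discrete-time medium access algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N\ge 4$ queues placed on a circle or on a line, with i.i.d.\ arrivals of mean $\lambda$ per node and per time slot. In every slot the non-empty nodes are examined in a uniformly random order, and each sends one packet unless a neighbour is already sending. Shneer and Stolyar proved, by an analysis of fluid limits, that this system is stable if $\lambda<2/5$. We give a short proof of their theorem, which treats both topologies at once and, like theirs, needs only the first moment of the arrivals. It consists of one inequality for a single slot, proved by induction, and one application of Foster's criterion. A small refinement of the inequality gives stability for $\lambda<5/12$ in all these systems except the circle of five nodes.
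\end{abstract}

\section{Introduction}

This paper concerns a queueing model of medium access in a wireless network. Nearby transmitters interfere, so an access algorithm has to decide which of them may send at any given time. The MaxWeight algorithm \cite{TE} keeps the queues stable whenever this can be done, but it relies on a central controller. Under {\em standard CSMA} (Carrier Sense Multiple Access) there is no controller. A node with packets waits for a random time, whose distribution does not depend on its queue length, and then sends if it hears no neighbour. A node without packets stays silent. This last rule is the main obstacle to analysis: when a queue empties, its neighbours gain and their neighbours lose, so the process is not monotone.

Shneer and Stolyar \cite{SS} studied a slotted version of standard CSMA with $N\ge4$ nodes on a circle or on a line, each receiving packets at rate $\lambda$. They proved that both systems are stable if $\lambda<2/5$ \cite[Theorems 8 and 10]{SS}. Their proof uses fluid limits that record the frequencies of occupancy patterns and rankings as well as the queue lengths. It then bounds the drift of each group of consecutive positive fluid queues, separately for groups of one, two, three and more nodes. This calls for two coupling constructions, exact transmission probabilities on segments of up to seven nodes, a formula for the parking constant of a circle, and an additional argument near the ends of the line. We know of no other proof. (The later paper \cite{SS2} deals with a different protocol.)

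The same authors gave a short argument for the weaker condition $\lambda<3/8$, assuming a finite second moment of the arrivals \cite[Theorem 5]{SS}. That argument is the closest to ours and is our starting point. It uses the Lyapunov function $\sum_i(x_i+x_{i+1})^2$, and reduces the estimate of its drift to the bound $p_{i-1}+2p_i+p_{i+1}\ge3/2$ at a non-empty node $i$, where $p_j$ is the probability that node $j$ transmits. Quadratic functions with cross terms between interfering queues had been used earlier for other scheduling rules, see \cite{WSP,DS}.

Our {\bf main result} is a {\bf short proof of the full $2/5$ theorem}. It rests on the observation that
\begin{equation}\label{eq:intro}
p_{i-1}+3p_i+p_{i+1}\ge 2
\end{equation}
at every non-empty node $i$, whichever other nodes are non-empty. The same weighted sum of arrival rates is at most $5\lambda$, and this is where $2/5$ comes from. The weights $1,3,1$ define a Euclidean norm, and \eqref{eq:intro} implies that the norm of a large queue-length vector decreases on average in one slot. None of the ingredients of the fluid-limit proof listed above is needed, and the only result we quote is Foster's criterion.

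As a {\bf by-product}, the weights $1,4,1$ give stability for $\lambda<5/12$ on a line with $N\ge4$ and on a circle with $N=4$ or $N\ge6$.

The individual devices are familiar. We prove \eqref{eq:intro} by removing the first node to transmit, together with its neighbours, and using induction. This is the classical recursion of the parking problem \cite{Page}, also used in \cite{SS}, and it underlies Shearer's bound for triangle-free graphs \cite{Shearer}. Inequalities of the form \eqref{eq:intro}, for other random independent sets, are used in fractional colouring and are known as local occupancy conditions, see \cite{MR} and \cite[Lemma 3]{DJKP}. Taking the square root of a quadratic Lyapunov function is also standard, see e.g.\ \cite{FMM}.

Section~\ref{sec:model} describes the model. In Section~\ref{sec:results} we prove \eqref{eq:intro} and state the stability theorems, which are derived in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} discusses the limits of the method. The whole proof of the $2/5$ theorem is contained in Lemmas~\ref{lem:local} and~\ref{lem:drift}. The Appendix is needed only for the bound $5/12$.

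\section{Model and notation}\label{sec:model}

The nodes are $1,\ldots,N$, with $N\ge4$. On the line, $i$ and $j$ are neighbours if $|i-j|=1$. On the circle, $1$ and $N$ are neighbours as well. Write $\cN(i)$ for the set of neighbours of $i$. In both topologies $\cN(i)$ has at most two elements, and these are not neighbours of each other.

Let $Q_i(n)$ be the queue length at node $i$ at the start of slot $n$. In each slot the nodes are examined in a uniformly random order. When its turn comes, a node transmits one packet if and only if it is non-empty and none of its neighbours is already transmitting. Let $D_i(n)\in\{0,1\}$ be the number of packets that node $i$ transmits. These leave the system, and then $\xi_i(n)$ new packets arrive, so that
$$
Q_i(n+1)=Q_i(n)-D_i(n)+\xi_i(n).
$$
The $\xi_i(n)$ are i.i.d.\ non-negative integer random variables with mean $\lambda<1$. The orders used in different slots are independent of each other and of the arrivals. Thus $Q(n)$ is a Markov chain on $\mathbb{Z}_+^N$.

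We call the system {\em stable} if $\min\{n\ge1: Q(n)=0\}$ has finite mean for every initial state. For an irreducible chain this is the same as positive recurrence. The state $0$ is accessible from every state, because a slot has no arrivals with positive probability and a non-empty system always transmits at least one packet.

The transmissions in a slot depend only on the set $S$ of non-empty nodes and on their relative order, which is uniform. When dealing with a single slot we drop $n$ and write $\E_S$ for the expectation. We write $\E_x$ for the expectation given $Q(0)=x$, and $\|x\|=\sum_i|x_i|$. Finally, for a weight $c>0$, put
$$
W_i(c)=cD_i+\sum_{j\in\cN(i)}D_j .
$$

\section{Results}\label{sec:results}

We first establish the single-slot inequality (Section~\ref{subsec:local}) and then state the stability results (Section~\ref{subsec:main}).

\subsection{A property of transmissions around a non-empty node}\label{subsec:local}

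\begin{lemma}\label{lem:local}
For either topology with $N\ge4$, every set $S$ of nodes and every $i\in S$,
$$
\E_S W_i(3)\ge2 .
$$
\end{lemma}

{\bf Proof.} Write $W=W_i(3)$ and use induction on $|S|$. Let $v$ be the first node of $S$ to be examined. It is uniform on $S$ and it transmits. Given $v$, the order of the other nodes of $S$ is still uniform.

Suppose first that $v=k$ for some $k\notin\{i\}\cup\cN(i)$. (This cannot happen if $|S|=1$.) The neighbours of $k$ stay silent, and the nodes of $S'=S\setminus(\{k\}\cup\cN(k))$ compete exactly as if they were the only non-empty ones. Since $i\in S'$ and $D_k$ does not appear in $W$, the induction hypothesis gives
\begin{equation}\label{eq:far}
\E_S(W\mid v=k)=\E_{S'}W\ge2 .
\end{equation}

It remains to condition on $v\in\{i\}\cup\cN(i)$. Then $v$ is uniform on $d+1$ nodes, where $d=|S\cap\cN(i)|$. If $v=i$, then $W=3$. If $v\in\cN(i)$, then $W\ge1$. When $d=2$ we can say more in the latter case. Let $j$ be the other neighbour of $i$. Node $i$ is silent, so $j$ can be blocked only by a second neighbour $l\in S$. If there is such a node, then $l\ne v$, because $j$ and $v$ are not neighbours, and so $j$ precedes $l$ with conditional probability $1/2$. Hence $j$ transmits with conditional probability at least $1/2$, and the conditional mean of $W$ is at least $3/2$.

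For $d=0,1,2$, the mean of $W$ given $v\in\{i\}\cup\cN(i)$ is therefore at least
$$
3,\qquad \frac{3+1}{2}=2,\qquad \frac{3+\frac32+\frac32}{3}=2,
$$
respectively. Together with \eqref{eq:far}, this proves the lemma. \qed

\subsection{Main results}\label{subsec:main}

The following is the theorem of Shneer and Stolyar. We deduce it from Lemma~\ref{lem:local} in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $N\ge4$ and $\lambda<2/5$. Then the system is stable, both on the circle and on the line.
\end{theorem}

The constant $2/5$ cannot be increased for the circle of five nodes, as noted in \cite{SS}. In all other cases it can, thanks to a variant of Lemma~\ref{lem:local} that we prove in the Appendix.

\begin{lemma}\label{lem:local4}
On a line with $N\ge4$, and on a circle with $N=4$ or $N\ge6$, we have $\E_S W_i(4)\ge5/2$ for every set $S$ of nodes and every $i\in S$.
\end{lemma}

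\begin{theorem}\label{thm:512}
On a line with $N\ge4$, and on a circle with $N=4$ or $N\ge6$, the system is stable if $\lambda<5/12$.
\end{theorem}

\section{Proof of main results}\label{sec:proof}

\subsection{Foster's criterion}

We use the criterion in the following form (see \cite{Foster} and \cite[Theorem 11.3.4]{MT}). Let $V\ge0$ be a function on the state space with $\E_xV(Q(1))<\infty$ for all $x$. Suppose that, for some $\varepsilon>0$ and some finite set $F$,
\begin{equation}\label{eq:foster}
\E_xV(Q(1))-V(x)\le-\varepsilon\qquad\text{for all } x\notin F.
\end{equation}
Then $\min\{n\ge1:Q(n)\in F\}$ has finite mean for every initial state.

This conclusion implies stability. Indeed, we may assume that $0\in F$. Observed only at its visits to $F$, the process is a finite Markov chain in which $0$ is accessible from every state. It therefore reaches $0$ after a finite mean number of visits, and the mean times between visits are bounded.

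\subsection{Drift of a Euclidean norm}

\begin{lemma}\label{lem:drift}
Let $c>2$, and suppose that $\E_SW_i(c)\ge\gamma$ for every set $S$ of nodes and every $i\in S$. Then the system is stable if $\lambda<\gamma/(c+2)$.
\end{lemma}

{\bf Proof.} For $x,y\in\mathbb{R}^N$ put
$$
\langle x,y\rangle=\sum_{i=1}^N x_i\Big(cy_i+\sum_{j\in\cN(i)}y_j\Big).
$$
This form is symmetric. Since $2x_ix_j\ge-x_i^2-x_j^2$ and each node has at most two neighbours, $\langle x,x\rangle\ge(c-2)\sum_ix_i^2$. So it is an inner product, and $V(x)=\sqrt{\langle x,x\rangle}$ is a norm. All coefficients of the form lie in $[0,c]$, whence $V(x)\le\sqrt c\,\|x\|$.

Let $Q(0)=x\ne0$, let $S=\{i:x_i>0\}$, and let $Z=\xi(0)-D(0)$ be the increment in the first slot. With $\delta=\gamma-(c+2)\lambda>0$, the hypothesis gives
\begin{equation}\label{eq:linear}
\E_x\langle x,Z\rangle\le\sum_{i\in S}x_i\big((c+2)\lambda-\E_SW_i(c)\big)\le-\delta\|x\|\le-\frac{\delta}{\sqrt c}\,V(x).
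\end{equation}
Next,
\begin{equation}\label{eq:remainder}
V(x+Z)-V(x)-\frac{\langle x,Z\rangle}{V(x)}\le\min\left\{2V(Z),\ \frac{V(Z)^2}{2V(x)}\right\}.
\end{equation}
The first bound follows from the triangle and Cauchy--Schwarz inequalities. The second is the inequality $a-b\le(a^2-b^2)/(2b)$ with $a=V(x+Z)$ and $b=V(x)$.

We have $V(Z)\le Y$, where $Y=\sqrt c\,(\|\xi(0)\|+N)$ has finite mean and does not depend on $x$. In particular, $V(Q(1))$ has finite mean for every initial state. By \eqref{eq:linear} and \eqref{eq:remainder},
$$
\E_xV(Q(1))-V(x)\le-\frac{\delta}{\sqrt c}+\E\min\left\{2Y,\ \frac{Y^2}{2V(x)}\right\}.
$$
By dominated convergence, the last term tends to $0$ as $V(x)\to\infty$. Hence \eqref{eq:foster} holds with $\varepsilon=\delta/(2\sqrt c)$ and the finite set $F=\{x\in\mathbb{Z}_+^N:V(x)\le K\}$, for $K$ large enough. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:512}}

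By Lemma~\ref{lem:local}, we may apply Lemma~\ref{lem:drift} with $c=3$ and $\gamma=2$. This is Theorem~\ref{thm:main}. Under the assumptions of Theorem~\ref{thm:512}, Lemma~\ref{lem:local4} allows us to take $c=4$ and $\gamma=5/2$ instead. \qed

\begin{remark}
Suppose that the arrivals are still independent, but that their distribution depends on the node, with mean $\lambda_i<1$ at node $i$. The only change is in \eqref{eq:linear}, where $(c+2)\lambda$ becomes $c\lambda_i+\sum_{j\in\cN(i)}\lambda_j$. So, for either topology with $N\ge4$, the system is stable if
$$
3\lambda_i+\sum_{j\in\cN(i)}\lambda_j<2\qquad\text{for every } i,
$$
and in particular if $\max_i\lambda_i<2/5$. The analogous condition with weights $1,2,1$ is in \cite[Remark 6]{SS}.
\end{remark}

\section{Conclusions and further work}\label{sec:conclusion}

The condition $\lambda<2/5$ can be derived from a single time slot, with no information on how often the various queues are empty. A node that transmits rarely has neighbours that transmit often, and the cross terms of the norm give it credit for their transmissions.

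Two small configurations explain the role of the weight $c$. If $S$ is a pair of neighbours, then $\E_SW_i(c)=(c+1)/2$ for $i\in S$. If $S$ consists of four consecutive nodes and is not a whole circle, their transmission probabilities are $5/8$, $3/8$, $3/8$, $5/8$, and $\E_SW_i(c)=1+3c/8$ at the second of them. For $N\ge5$, the threshold in Lemma~\ref{lem:drift} therefore satisfies
$$
\frac{\gamma}{c+2}\le\min\left\{\frac12-\frac1{2(c+2)},\ \frac38+\frac1{4(c+2)}\right\}\le\frac5{12}.
$$
The first expression in the minimum equals $3/8$, $2/5$ and $5/12$ at $c=2$, $3$ and $4$. Thus $3$ is the smallest weight that can give Theorem~\ref{thm:main}, and no weight takes us beyond $5/12$ when $N\ge5$.

Shneer and Stolyar conjecture that the circle is stable whenever $\lambda$ is below the throughput of a node in the saturated system, which tends to $(1-e^{-2})/2\approx0.4323$ as $N\to\infty$. Theorem~\ref{thm:512}, with $5/12\approx0.4167$, narrows the gap but does not settle the conjecture. We also do not determine the exact stability condition for the line.

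\section*{Appendix}

{\bf Proof of Lemma~\ref{lem:local4}.} We use induction on $|S|$, with $v$ and $d$ as in the proof of Lemma~\ref{lem:local}. For $k\in S$ put $w(k)=\E_S(W_i(4)\mid v=k)$. As in \eqref{eq:far}, the induction hypothesis gives $w(k)\ge5/2$ for $k\notin\{i\}\cup\cN(i)$. It is therefore enough to find a set $T\subseteq S$, containing $i$ and its non-empty neighbours, over which the average of $w$ is at least $5/2$.

We have $w(i)=4$. As before, $w(k)\ge1$ for $k\in S\cap\cN(i)$, and this improves to $w(k)\ge3/2$ if $d=2$. For $d=0$ and $d=1$ take $T=S\cap(\{i\}\cup\cN(i))$, which gives averages of at least $4$ and $(4+1)/2$. From now on let $d=2$. On the circle, indices are taken modulo $N$.

Suppose that node $i+2$ is empty or does not exist, or that the system is the circle of four nodes, where $i+2$ is a neighbour of $i-1$. If $v=i-1$, then nothing can block $i+1$, so $w(i-1)=2$. The average over $T=\{i-1,i,i+1\}$ is then at least $(2+4+\frac32)/3=5/2$. The case where $i-2$ is empty or does not exist is symmetric.

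In the remaining case the system is a line or a circle with $N\ge6$, and $T=\{i-2,\ldots,i+2\}$ consists of five distinct nodes of $S$. Condition on $v=i-2$. Then $i-1$ is silent, so exactly one of $i$ and $i+1$ transmits, and $W_i(4)=1+3D_i$. The set $B=S\cap\{i,i+1,i+2,i+3\}$ has three or four elements and does not contain $v$ (this would fail on the circle of five nodes), so its order is uniform. Node $i$ transmits on each of two disjoint events:
\begin{itemize}
\item Node $i$ precedes $i+1$. This has probability $1/2$.
\item Node $i+1$ precedes $i$, and $i+2$ is the first node of $B$, so that $i+2$ transmits and blocks $i+1$. This has probability $1/(2|B|)\ge1/8$.
\end{itemize}
Hence $w(i-2)\ge1+3\cdot\frac58=\frac{23}{8}$, and the same bound holds for $w(i+2)$ by symmetry. The average over $T$ is at least
$$
\frac15\left(4+2\cdot\frac32+2\cdot\frac{23}{8}\right)=\frac{51}{20}>\frac52,
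$$
as required. \qed

\begin{thebibliography}{99}

\bibitem{DJKP} E.~Davies, R.~de Joannis de Verclos, R.~J.~Kang and F.~Pirot. Coloring triangle-free graphs with local list sizes. {\em Random Structures \& Algorithms} 57 (2020), 730--744. arXiv:1812.01534.

\bibitem{DS} A.~B.~Dieker and J.~Shin. From local to global stability in stochastic processing networks through quadratic Lyapunov functions. {\em Mathematics of Operations Research} 38 (2013), 638--664. arXiv:1210.0258.

\bibitem{FMM} G.~Fayolle, V.~A.~Malyshev and M.~V.~Menshikov. {\em Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press, 1995.

\bibitem{Foster} F.~G.~Foster. On the stochastic matrices associated with certain queuing processes. {\em Annals of Mathematical Statistics} 24 (1953), 355--360.

\bibitem{MT} S.~P.~Meyn and R.~L.~Tweedie. {\em Markov Chains and Stochastic Stability}. Springer, 1993.

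\bibitem{MR} M.~Molloy and B.~Reed. {\em Graph Colouring and the Probabilistic Method}. Springer, 2002.

\bibitem{Page} E.~S.~Page. The distribution of vacancies on a line. {\em Journal of the Royal Statistical Society, Series B} 21 (1959), 364--374.

\bibitem{Shearer} J.~B.~Shearer. A note on the independence number of triangle-free graphs. {\em Discrete Mathematics} 46 (1983), 83--87.

\bibitem{SS} S.~Shneer and A.~Stolyar. Stability conditions for a discrete-time decentralised medium access algorithm. {\em Annals of Applied Probability} 28 (2018), 3600--3628. Statement numbers refer to arXiv:1707.01548.

\bibitem{SS2} S.~Shneer and A.~Stolyar. Stability conditions for a decentralised medium access algorithm: single- and multi-hop networks. arXiv:1810.08711, 2018.

\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. {\em IEEE Transactions on Automatic Control} 37 (1992), 1936--1948.

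\bibitem{WSP} X.~Wu, R.~Srikant and J.~R.~Perkins. Scheduling efficiency of distributed greedy scheduling algorithms in wireless networks. {\em IEEE Transactions on Mobile Computing} 6 (2007), 595--605.

\end{thebibliography}

\end{document}
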